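# On the Relative Complexity of Estimating and Approximating the Optimum of a 0/1-Integer Program

Claude

*Autonomous unpublished manuscript*

**Summary.** For linear combinatorial optimization problems, an algorithm that computes the optimal value for all weights also yields optimal solutions. We determine how much of this equivalence survives when the value is known only up to a factor $1+\epsilon$. We consider covering and packing problems with $n$ elements and arbitrary nonnegative weights. In the oracle model, the best approximation ratio attainable in polynomial time is $1+\epsilon n$, up to a polylogarithmic factor. The lower bound holds even if one can separate over a linear programming formulation whose integrality gap is at most $1+\epsilon$ for every weight vector. Without oracles, we prove for all fixed $\epsilon,\delta\in(0,1)$ that efficiently solvable formulations of this kind always yield $n^{1-\delta}$-approximation algorithms if and only if every total NP search problem is solvable in polynomial time. The hard problems are constructed for this purpose, and their formulations are given by separation algorithms.

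## 1 Introduction

Schulz [17] showed that 15 problems associated with a linear combinatorial optimization problem are polynomial-time equivalent. They include optimization, evaluation, verification, and separation. The reductions all use the freedom to change the objective function while keeping the feasible solutions fixed. Because of this freedom, an oracle that only reports numbers can be made to reveal a solution.

For NP-hard problems, one usually has an approximate optimal value instead of an exact one. It typically comes from a linear programming relaxation whose integrality gap is bounded for all nonnegative weights. Most proofs of such bounds also give a rounding algorithm, but some do not; Feige [5] discusses the resulting difference between estimation and approximation. This suggests the following question.

> If the optimal value can be estimated well for *every* weight vector, say by a linear program with a small integrality gap, can a good solution be found?

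The existing results point in different directions. Feige and Jozeph [6] separated estimation from approximation for general NP optimization problems, provided that total NP search problems are hard. However, general NP optimization problems need not allow reweighting, which is what makes the exact equivalence work. When reweighting is allowed, a gap of $\alpha$ has a strong consequence: every fractional solution of a minimization problem, multiplied by $\alpha$, dominates a convex combination of integral ones [4]. Haddadan and Newman [11] used this to obtain a general rounding algorithm, whose guarantee is exponential in the number of variables.

We answer the question for covering and packing problems. An estimate within $1+\epsilon$ always gives an approximation ratio of $O(1+\epsilon n)$. Up to a polylogarithmic factor, no oracle-polynomial time algorithm does better, even with a separation oracle for a formulation of gap $1+\epsilon$ (Theorem 2). For fixed $\epsilon$, such a formulation is therefore of almost no use to a general rounding procedure.

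The obstacle persists when all oracles are replaced by explicit algorithms. Suppose that some total NP search problem, such as factoring, has no polynomial-time algorithm. Then there are covering and packing problems that have efficiently solvable formulations of gap $1+\epsilon$, but no $n^{1-\delta}$-approximation algorithm. This hypothesis is also necessary (Theorem 8).

The main difficulty lies with covering problems. There, any multiplicative estimate decides exactly whether the elements of weight zero contain a solution. Very large weights delete elements, so an algorithm can watch the optimum change as it removes parts of the ground set. A single hidden cheap solution would be exposed in this way. We therefore hide solutions of many sizes, with the larger ones more resistant to deletion. Whenever it is uncertain whether a solution of one size survives, a slightly more expensive solution is almost certain to survive.

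Section 2 fixes the setting. Section 3 treats the oracle model, and Section 4 removes the oracles. Both end with notes on earlier work. Section 5 collects further consequences.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$, and let $X$ be a nonempty family of subsets of $N$. We identify a set $S$ with its incidence vector $\chi^S$ and write $c(S)=\sum_{i\in S}c_i$. The all-one vector is $\mathbb 1$.

We call $X$ a *covering family* if it is closed under taking supersets; in this case, $\mathrm{opt}(c):=\min_{S\in X}c(S)$. We call $X$ a *packing family* if it is closed under taking subsets; in this case, $\mathrm{opt}(c):=\max_{S\in X}c(S)$. Every nonnegative rational vector $c$ is an admissible objective function. A feasible solution, $N$ or $\emptyset$, is always known. A feasible solution is *$\alpha$-approximate* if its weight is within a factor $\alpha$ of $\mathrm{opt}(c)$.

A *formulation* of $X$ is a polytope $P\subseteq[0,1]^n$ with $P\cap\{0,1\}^n=X$, described by inequalities of encoding length polynomial in $n$. The number of inequalities may be exponential. We write $\mathrm{lp}(c)$ for the optimum over $P$. The formulation has *gap at most $1+\epsilon$* if $\mathrm{lp}(c)$ and $\mathrm{opt}(c)$ are within a factor $1+\epsilon$ for all $c\ge0$. Throughout, $\epsilon$ is rational and $0<\epsilon\le1$. We use oracles for three problems.

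**Feasibility Problem.** Given $S\subseteq N$, decide whether $S\in X$.

**$\epsilon$-Evaluation Problem.** Given $c\ge0$, return a number between $\mathrm{opt}(c)$ and $(1+\epsilon)\mathrm{opt}(c)$.

**Separation Problem.** Given $z\in[0,1]^n$, assert that $z\in P$, or return an inequality that is valid for $P$ and violated by $z$.

Separation and linear optimization over $P$ are polynomial-time equivalent [8, Theorem 6.4.9]. Hence a separation oracle for a formulation of gap at most $1+\epsilon$ solves the other two problems as well.

For $G\subseteq[0,1]^n$, let $\mathrm{up}(G):=(\operatorname{conv}(G)+\mathbb R^n_+)\cap[0,1]^n$. All our formulations arise in one of two ways.

**Observation 1.**

(a) *Let $X$ be a covering family. Let $G\subseteq[0,1]^n$ be a finite set of points of polynomial encoding length, and put $g(c):=\min_{x\in G}cx$. If $\mathrm{opt}(c)\le(1+\epsilon)g(c)$ for all $c\ge0$, then $\mathrm{up}(X\cup G)$ is a formulation of gap at most $1+\epsilon$, with $\mathrm{lp}(c)=\min\{\mathrm{opt}(c),g(c)\}$.*

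(b) *Let $X$ be a packing family with $c(N)\le(1+\epsilon)\mathrm{opt}(c)$ for all $c\ge0$. Then*
$$P:=\{x\in[0,1]^n:\ \|x-\chi^S\|_1\ge 1/2\text{ for all }S\notin X\}$$
*is a formulation of gap at most $1+\epsilon$. Separating a point requires only a feasibility test for a nearest 0/1-point.*

*Proof.* In (a), the formula for $\mathrm{lp}$ and the bound on the gap are immediate. If $\chi^S$ belongs to the polytope, then $\mathrm{lp}(\mathbb 1-\chi^S)=0$. Thus $\mathrm{opt}(\mathbb 1-\chi^S)=0$, which means that $S\in X$.

In (b), the constraints are linear on the cube, and a point can violate only the one that belongs to its nearest 0/1-point. Moreover, $\mathrm{lp}(c)\le c(N)$. □

## 3 The Price of an Inexact Value

### 3.1 The Trade-off

**Theorem 2.**

(a) *For covering and packing families and every integer $b\ge1$, a $6(1+\epsilon n/b)$-approximate solution can be found with $n^{O(b)}$ calls to feasibility and $\epsilon$-evaluation oracles. For fixed $b$, the algorithm runs in oracle-polynomial time.*

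(b) *Let $T\ge n\ge2$. Consider a randomized algorithm that makes at most $T$ calls to oracles for feasibility, $\epsilon$-evaluation, and separation over a formulation of gap at most $1+\epsilon$. Suppose that, for every covering family and all such oracles, it finds an $\alpha$-approximate solution for $c=\mathbb 1$ with probability at least $1/2$. Then*
$$\alpha=\Omega\!\left(\frac{\epsilon n}{\log^7n\,\log T}\right).$$
*For packing families, the same hypothesis implies $\alpha=\Omega(\epsilon n/\log T)$.*

The constants in (b) are absolute, and the computation between oracle calls is unrestricted. Taking $T=n^{O(b)}$ shows that the two parts agree up to a factor polylogarithmic in $n$.

### 3.2 Proof of Theorem 2

We begin with the algorithms.

**Lemma 3.** *With $n^{O(b)}$ oracle calls, one can achieve the ratio $1+\epsilon\lceil n/b\rceil$ for covering families. For packing families, one can achieve each of the ratios $(1+\epsilon)^{\lceil n/b\rceil}$ and $2e(1+\epsilon n/b)$.*

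*Proof.* For a covering family, we repeatedly buy a set of elements and change their weights to zero. Let $r_i$ be the optimal value after $i$ rounds, so that $r_0=\mathrm{opt}(c)$ and $r_i\le r_0$. We stop when $r_i=0$, which the oracle detects.

For a set $B$ of elements of positive current weight, let $\mathrm{est}(B)$ be the oracle's answer after the weights in $B$ are set to zero. Call $B$ a candidate if $|B|=b$, or if $|B|<b$ and $\mathrm{est}(B)=0$. We buy a candidate $B$ that minimizes $c(B)+\mathrm{est}(B)$. A currently optimal solution contains some candidate $B^*$. Therefore
$$c(B)+r_{i+1}\le c(B^*)+(1+\epsilon)\bigl(r_i-c(B^*)\bigr)\le r_i+\epsilon r_0 .$$
There are at most $\lceil n/b\rceil$ rounds. At the end, the elements of weight zero form a feasible solution. Summing the inequalities bounds its original weight as claimed.

For a packing family, start with any set $R\subseteq N$. While $R$ is infeasible, call $B\subseteq R$ a candidate if $|B|=b$, or if $|B|<b$ and $R\setminus B$ is feasible. Delete a candidate that maximizes the oracle's answer for the weights restricted to $R\setminus B$. Some candidate is disjoint from a best feasible subset of $R$, so each round loses a factor of at most $1+\epsilon$. Starting from $R=N$ gives the first ratio.

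For the second ratio, split $N$ into at most $1+\epsilon n/b$ blocks of size at most $b\lceil1/\epsilon\rceil$. Run the procedure on each block and return the best result. The loss within a block is at most $(1+\epsilon)^{\lceil1/\epsilon\rceil}\le2e$. □

This proves (a). The lower bound for packing families needs only one hidden partition.

**Lemma 4.** *Theorem 2(b) holds for packing families.*

*Proof.* We may assume that $\epsilon\ge1/n$. Color the elements independently and uniformly with $q:=\lceil1/\epsilon\rceil+1$ colors, and put $k:=\lceil q\ln(20qT)\rceil$. Declare a set feasible if it has at most $k$ elements or misses some color. Removing the lightest color class shows that $\mathrm{opt}(c)\ge(1-1/q)c(N)$. Thus the evaluation oracle may always answer $c(N)$, and Observation 1(b) supplies a formulation.

Fix the algorithm's random bits, and run it as if exactly the sets of size at most $k$ were feasible. Including the output, this run involves at most $T+1$ sets, all independent of the coloring. A fixed set of size greater than $k$ is feasible with probability at most $qe^{-k/q}\le1/(20T)$. So with probability at least $9/10$, the true run agrees with this one, and its output is infeasible or has at most $k$ elements. Since $\mathrm{opt}(\mathbb 1)\ge n/2$, we obtain $\alpha\ge n/(2k)$. □

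We now turn to covering families. We may assume that $n$ is large and that $\epsilon n\ge\ln^7n\,\ln T$; otherwise, the bound is trivial. Put
$$\xi:=\frac1{\lceil20/\epsilon\rceil},\qquad t:=\ln^2n,\qquad \beta:=\frac1{8\ln n},\qquad \gamma:=\frac{\xi}{2t},\qquad \nu:=\frac1{n^4T},\qquad f:=\Bigl\lceil\frac n{4t^2}\Bigr\rceil .$$
The sizes and numbers of the hidden solutions are governed by
$$s_j:=\frac{8\ln(1/\nu)}{\beta\gamma}(1+\gamma)^j,\qquad a_j:=\beta\gamma j,\qquad \lambda_j:=\lceil e^{a_js_j}\rceil .$$
Note that $\xi\ge1/n$ and $1\le s_0=O(\ln^3n\,\ln T/\epsilon)$. In particular, $s_0\le n/t$. Let $J$ be the largest index with $s_J\le n/t$. Then $\gamma J\le2\ln n$, and
$$s_J\ge \frac n{2t}\ge ft,\qquad a_J\le\frac14,\qquad J+1\le n^2. \tag{1}$$

Let $R(s)$ be the random set that contains each element independently with probability $1-e^{-s/n}$. The union of independent copies of $R(s)$ and $R(s')$ is distributed as $R(s+s')$.

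For each $j=0,\dots,J$, draw $\lambda_j$ independent copies of $R(s_j)$. Let $X$ consist of all sets that contain one of the drawn sets or have at least $f$ elements. Write $F(c)$ for the sum of the $f$ smallest weights. Then $\mathrm{opt}(c)\le F(c)$ for every outcome.

The next lemma says that the optimal value is predictable, whatever the weights are.

**Lemma 5.** *For every $c\ge0$, there is a nonrandom number $v(c)$ with $F(c)/n\le v(c)\le F(c)$ such that*
$$\Pr[\mathrm{opt}(c)<v(c)]\le\frac1{n^2T}\qquad\text{and}\qquad\Pr[\mathrm{opt}(c)>(1+\xi)v(c)]\le e^{-n^2}.$$

*Proof.* Let $p_j(v):=\Pr[c(R(s_j))\le v]$. Define $v=v(c)$ as the least nonnegative number such that $v=F(c)$ or $\lambda_jp_j(v)\ge\nu$ for some $j$. A union bound gives $\Pr[\mathrm{opt}(c)<v]\le(J+1)\nu$, which proves the first estimate. If $v=F(c)$, there is nothing more to show.

Suppose that $v<F(c)$. Fix $j$ with $\lambda_jp_j(v)\ge\nu$, and write $s:=s_j$. Call an element *heavy* if its weight exceeds $tv/s$, and let $hn$ be the number of heavy elements. We first show that there are not many of them.

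A set of weight at most $v$ has at most $s/t$ heavy elements; this also holds if $v=0$. Let $Y$ be the number of heavy elements in $R(s)$. Since $s/n\le1/t$, we have $1-e^{-s/n}\ge(1-1/t)s/n$. Hence
$$\frac\nu{\lambda_j}\le\Pr[Y\le s/t]\le t^{s/t}\,\mathbb E[t^{-Y}]\le t^{s/t}e^{-(1-2/t)hs}.$$
Taking logarithms and using $\lambda_j\le2e^{a_js}$, we get
$$h\le a_j+\frac{\ln(2/\nu)}s+\frac{2+\ln t}t\le a_j+\frac\beta2\le\frac12. \tag{2}$$
Here, each of the two fractions is at most $\beta/4$, by the choice of $s_0$ and because $n$ is large.

At least $n/2\ge f$ elements are not heavy, so $F(c)\le ftv/s$. This gives $v\ge F(c)/n$. It also gives $j<J$, because $j=J$ and (1) would imply $F(c)\le v$.

Now pass to the next size, writing $R(s_{j+1})=R(s)\cup R(\gamma s)$. The second set avoids all heavy elements with probability $e^{-\gamma sh}$. Independently of this event, it contains at most $2\gamma s$ other elements with probability at least $1/2$, by Markov's inequality. If both events occur, its weight is at most $2\gamma tv=\xi v$. Since $a_{j+1}s_{j+1}-a_js\ge\gamma s(a_j+\beta)$, inequality (2) yields
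$$\lambda_{j+1}\,p_{j+1}\bigl((1+\xi)v\bigr)\ \ge\ \frac{\lambda_{j+1}}{\lambda_j}\cdot\frac\nu2\,e^{-\gamma sh}\ \ge\ \frac\nu4\,e^{\beta\gamma s/2}\ \ge\ \frac1{4\nu^3}\ \ge\ n^2 .$$
Thus the probability that all $\lambda_{j+1}$ copies have weight above $(1+\xi)v$ is at most $e^{-n^2}$. □

The function $v$ need not be concave, so it need not be the value function of a linear program. We obtain one by averaging over the random family.

**Lemma 6.** *There is a nonrandom finite set $G\subseteq[0,1]^n$ of points of polynomial encoding length such that $g(c):=\min_{x\in G}cx$ has the following properties.*

(a) *For all $c\ge0$, we have $g(c)\le v(c)$.*

(b) *With probability $1-o(1)$, the inequality $\mathrm{opt}(c)\le(1+\epsilon)g(c)$ holds for all $c\ge0$ simultaneously.*

*Proof.* Let $\mu(c):=\mathbb E[\mathrm{opt}(c)]$. Lemma 5 and $\mathrm{opt}(c)\le nv(c)$ give
$$\frac{v(c)}{1+\xi}\le\mu(c)\le(1+2\xi)v(c). \tag{3}$$
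For each outcome, let $S(c)$ be the lexicographically first optimal solution. Let $x(c)$ be the vector $\mathbb E[\chi^{S(c)}]$, with its entries rounded up to multiples of $n^{-3}$. Then $d\,x(c)\ge\mu(d)$ for all $d\ge0$. Every element in the support of $x(c)$ has weight at most $F(c)\le nv(c)$, so
$$c\,x(c)\le\mu(c)+v(c)/n\le(1+3\xi)v(c).$$
Consequently, $G:=\{x(c)/(1+3\xi):c\ge0\}$ satisfies
$$\frac{\mu(c)}{1+3\xi}\le g(c)\le v(c). \tag{4}$$
This proves (a).

For (b), consider the $(2n^3+1)^n$ vectors $c'\in[0,2]^n$ whose entries are multiples of $n^{-3}$. By Lemma 5, with probability $1-o(1)$, all of them satisfy $\mathrm{opt}(c')\le(1+\xi)v(c')$. Assume that this happens, and let $c\ge0$. If $F(c)=0$, then $\mathrm{opt}(c)=0$. Otherwise, scale $c$ so that $F(c)=1$.

Obtain $c'$ by rounding each $\min\{c_i,2\}$ up to a multiple of $n^{-3}$. For every outcome, $\mathrm{opt}(c')\le\mathrm{opt}(c)+n^{-2}<2$. A solution optimal for $c'$ therefore uses no element with $c_i\ge2$, and so $\mathrm{opt}(c)\le\mathrm{opt}(c')$. Moreover, $\mu(c)\ge1/(2n)$, whence $\mu(c')\le\mu(c)+n^{-2}\le(1+2\xi)\mu(c)$. By (3) and (4),
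$$\mathrm{opt}(c)\le(1+\xi)^2\mu(c')\le(1+\xi)^2(1+2\xi)(1+3\xi)\,g(c)\le(1+\epsilon)g(c).\qquad\square$$

**Lemma 7.** *Theorem 2(b) holds for covering families.*

*Proof.* By Lemma 6 and Observation 1(a), with probability $1-o(1)$, the polytope $P:=\mathrm{up}(X\cup G)$ is a formulation of gap at most $1+\epsilon$. We specify default answers that do not depend on $X$.

- For an evaluation query $c$, the default answer is $(1+\epsilon)g(c)$.
- For a separation query $z\in\mathrm{up}(G)$, the answer is that $z\in P$.
- For any other separation query $z$, the default answer is a fixed facet-defining inequality $cx\ge g(c)$ of $\operatorname{conv}(G)+\mathbb R^n_+$ that $z$ violates. Here $c\ge0$.
- Feasibility queries are treated as separation queries.

Each query is associated with at most one vector $c$. Its default answer is correct unless $\mathrm{opt}(c)<g(c)$. The oracles give the default answer whenever it is correct.

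Fix the algorithm's random bits and run it with default answers. Let $S$ be its output. This run determines at most $T$ vectors, to which we add $\mathbb 1-\chi^S$. All these vectors are independent of $X$. By Lemma 5, with probability $1-o(1)$, each of them satisfies $\mathr{}\mathrm{opt}(c)\ge v(c)\ge g(c)$. In that case, the true run coincides with the default run. If $|S|<f$, then
$$\mathrm{opt}(\mathbb 1-\chi^S)\ge v(\mathbb 1-\chi^S)\ge F(\mathbb 1-\chi^S)/n>0,$$
so $S$ is infeasible.

On the other hand, Markov's inequality for $|R(s_0)|$ shows that $\mathrm{opt}(\mathbb 1)\le10s_0$ with probability at least $9/10$. By averaging, there is an instance of gap at most $1+\epsilon$ on which, with probability greater than $1/2$, the output is infeasible or has ratio at least
$$\frac f{10s_0}=\Omega\!\left(\frac{\epsilon n}{\log^7n\,\log T}\right).\qquad\square$$

This completes the proof of Theorem 2.

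### 3.3 Notes and References

Lemma 3 keeps track of the errors in the classical reduction from optimization to evaluation; see [14, 17]. Making an oracle's answers independent of a random hidden object is a standard way to prove lower bounds; see, for instance, [7]. The addition of $R(\gamma s)$ in Lemma 5 is the sprinkling argument from random graph theory.

The family in Lemma 4 consists of the independent sets of a rainbow-colorable hypergraph. For explicitly given hypergraphs with such a coloring, Guruswami and Lee [9] showed that it is NP-hard to find an independent set containing any fixed fraction of the vertices.

## 4 Removing the Oracles

### 4.1 The Role of Total Search Problems

A *covering problem* consists of a polynomial-time recognizable set of instances, each specifying a covering family. We require that the ground set can be listed, and that feasibility can be tested, in polynomial time. The weights are an additional, unrestricted nonnegative input. *Packing problems* are defined in the same way. A problem has a *tractable formulation* of gap at most $1+\epsilon$ if every instance has a formulation with this gap, and one polynomial-time algorithm solves the separation problem for all of them. Algorithms in this section are deterministic.

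Recall that TFNP is the class of search problems in which solutions have polynomial length, can be checked in polynomial time, and exist for every instance [13]. We write TFNP = FP if all these problems can be solved in polynomial time.

**Theorem 8.** *Fix rational numbers $\epsilon,\delta\in(0,1)$. The following statements are equivalent.*

(a) *TFNP = FP.*

(b) *Every covering problem with a polynomial-time $\epsilon$-evaluation algorithm has a polynomial-time $(1+\epsilon)$-approximation algorithm.*

(c) *Every covering problem with a tractable formulation of gap at most $1+\epsilon$ has a polynomial-time $n^{1-\delta}$-approximation algorithm for $c=\mathbb 1$.*

*The same equivalence holds for packing problems.*

The random families of Section 3 cannot be used here. An explicit separation algorithm has to be correct on all inputs, including the rare ones for which the default answer fails. We will arrange that any such input reveals the hidden solutions responsible for the failure, and does so in polynomial time.

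### 4.2 Proof of Theorem 8

Given $\eta>0$, call a partition of a finite set $D$ *fair* to $Z\subseteq D$ if each of its classes $K$ satisfies
$$\left|\frac{|K\cap Z|}{|K|}-\frac{|Z|}{|D|}\right|\le\eta .$$
A union of classes then satisfies the same inequality. We need exponentially many partitions into small classes, of which only an efficiently listable few are unfair to any given set.

**Lemma 9.** *Fix an integer $k\ge4$, and let $m$ be sufficiently large. Let $q$ be the least power of two with $q\ge m^{3k}$, and put $D:=\mathbb F_q\times\mathbb F_q^k$ and $\eta:=m^{-2}$. To each $u\in\mathbb F_q[Y]$ of degree less than $m$, one can assign a partition of $D$ into $q^{k-2}$ numbered classes of size $q^3$, such that:*

(a) *The partition can be computed from $u$ in time polynomial in $m$.*

(b) *For every $Z\subseteq D$, at most $q^{2k}$ polynomials $u$ give a partition that is unfair to $Z$. Given $Z$, they can be listed in time polynomial in $m$.*

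*Proof.* Compute an irreducible polynomial $E\in\mathbb F_q[Y]$ of degree $m$. In characteristic two, this can be done in deterministic polynomial time [18]. Let $h:=\lfloor q/m^4\rfloor$, and define
$$u_i:=u^{h^i}\bmod E,\qquad \pi_u(y):=(u_0(y),\dots,u_{k-1}(y)),$$
$$B:=\{(x,a,xa,xa^2,\dots,xa^{k-2}):x,a\in\mathbb F_q\}.$$
The translates of $B$ by the vectors $b\in\{0\}^2\times\mathbb F_q^{k-2}$ partition $\mathbb F_q^k$. Hence the sets
$$K(u,b):=\{(y,\ \pi_u(y)+b+z):y\in\mathbb F_q,\ z\in B\}$$
partition $D$ into classes of size $q^3$. This proves (a).

Every nontrivial additive character of $\mathbb F_q^k$ has average at most $k/q$ in absolute value on $B$. Indeed, on $B$ it has the form $\psi(xp(a)+\omega a)$, where $\psi$ is a nontrivial character of $\mathbb F_q$, the polynomial $p$ has degree at most $k-2$, and $(p,\omega)\ne(0,0)$. The average over $x$ vanishes unless $p(a)=0$. If $p=0$, the average over $a$ vanishes.

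Fix $Z$, and let $Z_y:=\{\sigma:(y,\sigma)\in Z\}$. The function $\sigma\mapsto|(\sigma+B)\cap Z_y|/q^2$ has mean $|Z_y|/q^k$. By Parseval's identity, its variance is at most $(k/q)^2$. Let $W$ be the set of pairs $(y,\sigma)$ for which it differs from its mean by more than $\eta/2$. Chebyshev's inequality gives
$$|W|\le4k^2m^4q^{k-1}.$$
If $K(u,b)$ violates the fairness condition, then $(y,\pi_u(y)+b)\in W$ for more than $\eta q/2$ values of $y$.

Fix $b$, and put $A:=\lfloor q/(4m^2)\rfloor$. For large $m$,
$$Ah^k\ge\frac{q^{k+1}}{2^{k+3}m^{4k+2}}>|W|,$$
because $q^2\ge m^{4k+8}$. By solving a linear system, we can therefore find a nonzero polynomial $Q(Y,V_0,\dots,V_{k-1})$ that vanishes at $(y,\sigma-b)$ for all $(y,\sigma)\in W$, has degree less than $A$ in $Y$, and has degree less than $h$ in each $V_i$. Since $E$ has no root in $\mathbb F_q$, we may divide out its powers and assume that $E$ does not divide $Q$.

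The univariate polynomial $Q(Y,u_0(Y),\dots,u_{k-1}(Y))$ has degree less than $A+khm\le\eta q/2$. If $K(u,b)$ violates fairness, it has more roots than that, so it is zero. Thus $u$, viewed as an element of the field $\mathbb F_q[Y]/(E)$, is a root of
$$Q(Y,V,V^h,\dots,V^{h^{k-1}})\bmod E.$$
This polynomial in $V$ has degree less than $h^k$. It is nonzero, because distinct monomials in the $V_i$ become distinct powers of $V$. Its roots can be found in deterministic polynomial time [3]. We repeat this for all $q^{k-2}$ choices of $b$ and test the resulting candidates, of which there are at most $q^{2k}$. □

From now on, we say that $u$ is fair or unfair when its partition is.

Take a problem in TFNP and an instance $I$. By padding, we may assume that all solutions are bit strings of the same length $p\ge|I|$. For a constant $k$ to be chosen, let $m$ equal $p$ plus a sufficiently large constant, so that, in particular, $m\ge p+4k$ and $m\ge1/\epsilon$.

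Let $U$ be the set of polynomials of degree less than $m$ whose first $p$ coefficients lie in $\{0,1\}$ and form a solution of $I$. Membership in $U$ can be tested in polynomial time. Since $I$ has a solution and the remaining coefficients are free,
$$|U|\ge q^{4k}. \tag{5}$$

**Lemma 10.** *There is a covering problem, with one family for each instance $I$, that has a tractable formulation of gap at most $1+1/m$. From any $n^{1-\delta}$-approximate solution for $c=\mathbb 1$, one can compute a solution of $I$ in polynomial time.*

*Proof.* Let $k:=\lceil4/\delta\rceil$ and $N:=D$, so that $n=q^{k+1}$. Put $\ell_0:=2m$ and
$$\ell_{j+1}:=\min\{q^{k-2},\lfloor(1+1/m)\ell_j\rfloor\},$$
stopping at the first index $J$ with $\ell_J=q^{k-2}$. Each step but the last increases $\ell_j$ by a factor of at least $1+1/(2m)$, so $J=O(m\log m)$. Define
$$n_j:=\ell_jq^3,\qquad \rho_j:=1-3\eta j,\qquad r_j:=\lceil\rho_jn_j\rceil .$$
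For large $m$, we have $\rho_J\ge1/2$.

Let $H_j(u)$ be the union of the first $\ell_j$ classes of $u$. It has $n_j$ elements, and $H_J(u)=N$. We declare $S$ feasible if $|S|\ge r_J$, or if
$$|S\cap H_j(u)|\ge r_j\quad\text{for some }u\in U\text{ and }j<J. \tag{6}$$
If (6) holds with $u$ fair to $S$, then $|S|/n\ge\rho_j-\eta\ge\rho_J$, and so $|S|\ge r_J$. To test feasibility, it is therefore enough to check the size of $S$ and the polynomials listed by Lemma 9(b).

*The formulation.* For $c\ge0$, let $Z_\tau:=\{i:c_i\le\tau\}$. For $0\le\rho\le1$, put
$$\Phi(\rho):=\int_0^\infty\bigl(\rho-|Z_\tau|/n\bigr)^+\,d\tau .$$
The sum of the $r_j$ smallest weights in $H_j(u)$ equals
$$C_j(u):=\int_0^\infty\bigl(r_j-|H_j(u)\cap Z_\tau|\bigr)^+\,d\tau ,$$
and $\mathrm{opt}(c)$ is the minimum of $C_j(u)$ over $u\in U$ and $j\le J$.

Call $u$ *typical* for $c$ if it is fair to every $Z_\tau$. Since $\rho_jn_j\le r_j\le(\rho_j+\eta)n_j$, a typical $u$ satisfies, for all $j<J$,
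$$C_j(u)\ge n_j\Phi(\rho_j-\eta), \tag{7}$$
$$C_{j+1}(u)\le n_{j+1}\Phi(\rho_{j+1}+2\eta)\le(1+1/m)\,n_j\Phi(\rho_j-\eta). \tag{8}$$
There are at most $n$ distinct nonempty sets $Z_\tau$. Hence at most $nq^{2k}<q^{4k}$ polynomials are not typical, and they can be listed in polynomial time. By (5), the set $U$ contains a typical polynomial for every $c$.

For $j<J$, consider the polytope
$$P_j:=\Bigl\{x:\ 0\le x_i\le n_j/n\text{ for all }i,\ \ \sum_ix_i=(\rho_j-\eta)n_j\Bigr\}.$$
The greedy algorithm minimizes $cx$ over $P_j$, and the optimal value is $n_j\Phi(\rho_j-\eta)$. Let $G$ consist of the vertices of $P_0,\dots,P_{J-1}$, so that
$$g(c)=\min_{j<J}\,n_j\Phi(\rho_j-\eta).$$
By (8), we have $\mathrm{opt}(c)\le(1+1/m)g(c)$. Observation 1(a) shows that $P:=\mathrm{up}(X\cup G)$ is a formulation with the required gap.

*Tractability.* By (7), a typical $u$ has $C_j(u)\ge g(c)$ for all $j<J$. An optimal point of $P$ is therefore found among the following polynomially many candidates:

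- the greedy optima of the polytopes $P_j$;
- the set of the $r_J$ cheapest elements of $N$;
- for each nontypical $u\in U$ and each $j<J$, the set of the $r_j$ cheapest elements of $H_j(u)$.

If an objective function has negative coefficients, we replace them by zero, optimize, and then raise the corresponding coordinates to one. Thus we can optimize every linear function over $P$ in polynomial time, and so we can separate over $P$ in polynomial time.

*Hardness.* We have $\mathrm{opt}(\mathbb 1)\le n_0=2mq^3$ and $n^\delta\ge q^4>8mq^3$. An $n^{1-\delta}$-approximate solution $S$ therefore has fewer than $n/4$ elements. It must satisfy (6) for some $u\in U$. This $u$ is unfair to $S$, because $S$ contains at least half of $H_j(u)$. Listing the polynomials unfair to $S$ thus produces a member of $U$, and hence a solution of $I$. □

For packing problems, we use Lemma 9 twice: once to hide the solutions of $I$, and once to build the ground set.

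**Lemma 11.** *The statement of Lemma 10 also holds with a packing problem in place of the covering problem.*

*Proof.* Let $k:=6$. Each partition then has $q^4$ classes of size $q^3$, and at most $q^{12}$ polynomials are unfair to any given set. Let $d:=\lceil13/\delta\rceil$; we may assume that $d\le m$. The ground set $N$ consists of the $n=q^d$ polynomials of degree less than $d$.

For $i\in N$, let $\Gamma(i)\subseteq D$ be the first class of the partition assigned to $i$, and write $\Gamma(S):=\bigcup_{i\in S}\Gamma(i)$. Declare $S$ feasible if $|S|\le q^{12}$, or if $\Gamma(S)$ is disjoint from some class of some $u\in U$. This defines a packing family.

Fix $u\in U$. For each class $K$ of $u$, the set $\{i:\Gamma(i)\cap K=\emptyset\}$ is feasible. Each element is missing from at most $q^3$ of these $q^4$ sets. By averaging, $\mathrm{opt}(c)\ge(1-1/q)c(N)$ for all $c\ge0$.

Now let $|S|>q^{12}$. Some $i\in S$ is fair to $\Gamma(S)$. Its first class lies entirely in $\Gamma(S)$, so
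$$|\Gamma(S)|/|D|\ge1-\eta>\eta .$$
Consequently, every $u$ that has a class disjoint from $\Gamma(S)$ is unfair to $\Gamma(S)$. By Lemma 9(b), we can decide in polynomial time whether $S$ is feasible, and if it is, we obtain a member of $U$.

Observation 1(b) now provides a tractable formulation of gap at most $1+1/(q-1)\le1+1/m$. Finally, $\mathrm{opt}(\mathbb 1)\ge n/2$. An $n^{1-\delta}$-approximate solution has at least $n^\delta/2>q^{12}$ elements, and so it yields a solution of $I$. □

Lemmas 10 and 11 show that (c) implies (a) in Theorem 8. Statement (b) implies (c), since a tractable formulation gives an evaluation algorithm, and ground sets of bounded size can be handled by enumeration.

It remains to see that (a) implies (b). Let $v$ be the output of the evaluation algorithm. Finding a feasible set of weight at most $v$ in the covering case, or at least $v/(1+\epsilon)$ in the packing case, is a problem in TFNP. Every such set is $(1+\epsilon)$-approximate. This completes the proof of Theorem 8.

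### 4.3 Notes and References

The connection between estimation, approximation, and TFNP is due to Feige and Jozeph [6], as is the argument that (a) implies (b). The new part of Theorem 8 is the converse under the present restrictions. The objective is linear, the feasible family is monotone, and one efficiently solvable formulation is accurate for all nonnegative weights.

In Lemma 9, the map $\pi_u$ is the code of Parvaresh and Vardy [15], and the interpolation argument follows Guruswami, Umans, and Vadhan [10]. The set $B$ is a variant of the small-bias construction of Alon, Goldreich, Håstad, and Peralta [1]. The correspondence between sampling and list decoding was developed by Ta-Shma and Zuckerman [19]. The amplification in Lemma 11 follows Zuckerman's use of dispersers for inapproximability [20].

## 5 Further Consequences

### 5.1 Approximation Schemes

By Lemma 3, an evaluation error of order $\zeta/n$ suffices for the ratio $1+\zeta$, for $0<\zeta\le1$. In Lemmas 10 and 11, the size $n$ is polynomial in $m$, so the gap tends to one at an inverse polynomial rate. Together, these facts give the following.

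**Corollary 12.** *A covering or packing problem has a fully polynomial-time approximation scheme if and only if $\epsilon$-evaluation can be solved in time polynomial in the input size and $1/\epsilon$. If TFNP ≠ FP, then for every $\delta\in(0,1)$ there is a $\kappa>0$ such that some covering problem and some packing problem admit $n^{-\kappa}$-evaluation in polynomial time, but have no polynomial-time $n^{1-\delta}$-approximation algorithm.*

### 5.2 Other Problems on the List

Several problems that are equivalent in [17] have approximate versions of different complexity.

**Corollary 13.** *Assume that TFNP ≠ FP, and fix $\epsilon,\delta\in(0,1)$. There is a covering problem for which $\epsilon$-evaluation and the following two tasks can be solved in polynomial time.*

(a) *Given $c\ge0$ and $S\in X$, accept if $S$ is optimal, and reject if $S$ is not $(1+\epsilon)$-approximate.*

(b) *Given $z\in[0,1]^n$, separate $z$ from $\operatorname{conv}(X)$, or assert correctly that $(1+\epsilon)z\in\operatorname{conv}(X)+\mathbb R^n_+$.*

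*However, no polynomial-time algorithm improves every feasible solution that fails to be $n^{1-\delta}$-approximate.*

*Proof.* Apply Lemma 10 to a problem in TFNP that has no polynomial-time algorithm. For (a), accept if and only if $c(S)\le(1+\epsilon)\mathrm{lp}(c)$. For (b), separate over $P$. If $z\in P$, then $(1+\epsilon)cz\ge\mathrm{opt}(c)$ for all $c\ge0$, which is equivalent to the assertion.

An improvement algorithm, started at $N$ with $c=\mathbb 1$, would reach an $n^{1-\delta}$-approximate solution within $n$ steps. □

In particular, the convex combination whose existence follows from a small gap cannot be computed in polynomial time in general, unless TFNP = FP. Carr and Vempala [4] compute it with the help of an approximation algorithm. A bound on the gap cannot replace that algorithm.

### 5.3 Limits of the Results

Our results concern general reductions and specially constructed problems. They do not show that rounding is hard for a particular relaxation, such as the configuration linear programs studied in [2, 16]. Two questions remain open. The first is whether Lemma 10 holds for a formulation with an explicit extended description of polynomial size. The second is the exact logarithmic factor in Theorem 2.
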